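# STRICTLY CONVEX REGULARIZATIONS, SOFT DIRECTIONS AND CONVERGENCE OF PROXIMAL POINTS AND MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Humes and Silva [7] showed that the Proximal Point Method (PPM) of Martinet [11] and Rockafellar [14] still has optimal accumulation points when the squared norm is replaced by a strictly convex function φ with zero gradient at the origin. We study for which φ the whole sequence converges in $\mathbb R^n$, $n\ge2$. The answer depends on the set $D$ of directions in which the small level sets of φ become infinitely elongated. With parameters bounded away from $0$ and $\infty$, the method converges for every closed convex function that has a minimizer if and only if $D$ is empty. It converges for every such function with a bounded solution set if $0\notin\operatorname{conv}D$. This last condition is also necessary when φ is even, separable, definable, or the direct sum of two copies of one function. Both convergence results give finite length and allow a fixed relative error. We also determine exactly which separable augmented Lagrangians of [7] have convergent multipliers, with and without Slater's condition.*

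**Keywords:** Proximal point methods, augmented Lagrangians, convergence of iterates, convex programming.

## 1. INTRODUCTION

The classical PPM converges as soon as the convex objective $f$ has a minimizer [14]. Humes and Silva [7] studied the more general iteration
$$x^{i+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\alpha_i\phi(x-x^i)\},\tag{1}$$
and derived from it a family of augmented Lagrangians that extends the class $P_E^+$ of [2]. They proved that accumulation points are minimizers. They obtained convergence of the whole sequence for radial φ, where Fejér monotonicity survives (Sect. 5.1 in [7]). This leaves out the nonquadratic separable regularizations, which are the natural ones for multiplier methods. Luque's analysis [9] also needs radial symmetry, and the recent works [8, 12] prove subsequential convergence in its absence.

In this article, we associate with φ a compact set $D$ of unit vectors, its *soft directions*. For $n\ge2$ and $\alpha_i$ bounded away from $0$ and $\infty$, we prove the following.

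1. The method converges for every $f$ with a minimizer if and only if $D=\emptyset$. This is equivalent to the validity near the origin of an angle condition that appears in [7] for another purpose. No further assumption on φ is needed.
2. Convergence can survive the failure of the angle condition. It holds whenever the solution set is non-empty and its recession cone misses $\operatorname{conv}D$.
3. For bounded solution sets this requirement becomes $0\notin\operatorname{conv}D$. It is necessary if φ is even, separable, definable, or the direct sum of two copies of one function.

For example, with $\phi(h)=\sum_j\big((h_j)_+^2+(h_j)_-^4\big)$ the iterates converge when the solution set is bounded, but they may escape to infinity when it is not. With $\phi(h)=h_1^2+h_2^4$ they may oscillate forever even though the solution set is bounded.

Section 2 contains the convergence theorem. In Section 3, we build divergent sequences and obtain the exact criteria. Section 4 treats augmented Lagrangians, and Section 5 discusses what remains unsettled. The geometric inequality behind Section 2 is proved in the appendix.

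## 2. PROXIMAL POINT METHODS AND SOFT DIRECTIONS

We keep the hypotheses of [7] throughout.

ASSUMPTION 1: $f:\mathbb R^n\to(-\infty,\infty]$ is a proper lower semi-continuous (lsc) convex function with finite infimum.

ASSUMPTION 2: $\phi:\mathbb R^n\to[0,\infty]$ is lsc and strictly convex on its domain. It is differentiable at $0$, where both φ and $\nabla\phi$ vanish.

We allow from the start the inexact steps introduced in [7].

**φ-Proximal Point Method (φ-PPM).** *Fix $\sigma\in[0,1)$ and parameters $0<\alpha_i\le\tilde\alpha$.*

1. *Choose $x^1\in\operatorname{dom}f$.*
2. *If $x^i$ minimizes $f$, stop. Otherwise find $x^{i+1}=x^i+h^i$ with $h^i\ne0$, together with $\gamma_f^i\in\partial f(x^{i+1})$ and $\gamma_\phi^i\in\partial\phi(h^i)$, such that*
$$\|\gamma_f^i+\alpha_i\gamma_\phi^i\|\le\sigma\alpha_i\langle\gamma_\phi^i,h^i\rangle/\|h^i\|.\tag{AC}$$

The case $\sigma=0$ is the *exact* method (1). A sequence that stops counts as convergent. From (AC) and the subgradient inequality,
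$$f(x^i)-f(x^{i+1})\ge\langle-\gamma_f^i,h^i\rangle\ge(1-\sigma)\alpha_i\langle\gamma_\phi^i,h^i\rangle\ge(1-\sigma)\alpha_i\phi(h^i)>0,\tag{2}$$
$$\|\gamma_f^i\|\le(1+\sigma)\alpha_i\|\gamma_\phi^i\|.\tag{3}$$

For $r>0$, the level set $B_r=\{h\mid\phi(h)\le r\}$ is a compact convex neighborhood of the origin. These sets shrink to $\{0\}$ as $r\to0$, and the subgradients of φ at $h$ tend to $0$ with $h$ (Lemma 1 in [7]). By (2), the steps $h^i$ are bounded if $\inf\alpha_i>0$. They are also bounded if the solution set is non-empty and bounded, because $f$ then has compact level sets.

Let $\rho(r)>0$ be the radius of the largest ball centered at the origin and contained in $B_r$. Applying the subgradient inequality to the points of this ball gives
$$\langle\gamma,h\rangle\ge\rho(\phi(h))\,\|\gamma\|\qquad\text{for }h\ne0,\ \gamma\in\partial\phi(h).\tag{4}$$

DEFINITION 1: A unit vector $d$ is a *soft direction* of φ if there are $r_j\to0$ and $h_j\in B_{r_j}$ with
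$$\|h_j\|/\rho(r_j)\to\infty,\qquad h_j/\|h_j\|\to d.$$
The set of soft directions is denoted by $D$ or $D(\phi)$.

A diagonal argument shows that $D$ is compact. It is empty for radial functions and for powers of any norm. We set $\operatorname{dist}(\cdot,\emptyset)=\infty$.

LEMMA 1: *For all $\epsilon,R>0$ there is $c>0$ such that $\langle\gamma,h\rangle\ge c\|\gamma\|\|h\|$ whenever $0<\|h\|\le R$, $\gamma\in\partial\phi(h)$ and $\operatorname{dist}(h/\|h\|,D)\ge\epsilon$.*

*Proof:* Otherwise (4) gives such points $h_j$ with $\rho(\phi(h_j))/\|h_j\|\to0$. Since $\|h_j\|\le R$ and ρ is positive and non-decreasing, $\phi(h_j)\to0$. Every accumulation point of $h_j/\|h_j\|$ is then soft, a contradiction. □

For quadratic φ, exact proximal sequences are self-contracted, and bounded self-contracted curves have finite length [4, 10], in any norm [16]. Finite length also follows from the Kurdyka–Łojasiewicz inequality under suitable descent conditions [1]. Neither tool is available here. We use instead an inequality that requires no bound on the angle between the steps and the subgradients.

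DEFINITION 2: Let $\eta\ge0$. An *η-supported curve* consists of a 1-Lipschitz map $x$ from an interval to $\mathbb R^n$ and a measurable map ν with $\|\nu\|\le1$, such that
$$\langle\nu(t),x(s)-x(t)\rangle\ge-\eta(s-t)\qquad\text{for all }t\le s.$$
Its *normal speed* is $V=\max\{0,\langle\nu,\dot x\rangle\}$, defined almost everywhere.

PROPOSITION 1: *For every $n$ and $\epsilon>0$ there are $\eta>0$ and $K<\infty$ such that every η-supported curve in $\mathbb R^n$ defined on $[a,b]$ satisfies*
$$\int_a^bV\le\epsilon(b-a)+K\operatorname{diam}x([a,b]).$$

*Proof:* See the appendix. □

The next lemma removes the dependence on the diameter.

LEMMA 2: *Let $(x,\nu)$ be a $0$-supported curve on $[0,\infty)$. Suppose that some $z$ satisfies $\langle\nu(t),z-x(t)\rangle\ge0$ for all $t$. Then $\int_0^TV=o(T)$ as $T\to\infty$.*

*Proof:* We may take $z=0$. Suppose that $\int_0^{T_j}V\ge2cT_j$ for some $c>0$ and $T_j\to\infty$. After passing to a subsequence, the numbers $\ell_j=T_{j+1}-T_j$ are positive and increasing, $\ell_j\ge\|x(T_j)\|$, and $T_j\le cT_{j+1}$. Since $V\le1$, we get $\int_{T_j}^{T_{j+1}}V\ge c\ell_j$.

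For $j=1,\dots,M$, consider the arcs
$$\tau\mapsto x(T_j+\ell_j\tau)/\ell_j,\qquad0\le\tau\le1,$$
with their original vectors ν. They lie in the ball of radius 2. Join each arc to the next by a segment run at unit speed, and put $\nu=0$ on these closed segments.

The resulting curve is $0$-supported. Indeed, for $t\in[T_j,T_{j+1}]$ the convex set $\{y\mid\langle\nu(t),y-x(t)/\ell_j\rangle\ge0\}$ contains $0$ and all $x(s)/\ell_j$ with $s\ge t$. It therefore contains $x(s)/\ell_k$ for $k\ge j$, and with them the later segments.

Proposition 1 with $\epsilon=c/10$ gives $cM\le5\epsilon M+4K$. This is false for large $M$. □

We can now show that a sequence of infinite length must drift along the soft directions.

THEOREM 1: *Let $\{x^i\}$ be an infinite sequence generated by the φ-PPM, with bounded steps. Assume that $f$ has a minimizer or that the sequence has an accumulation point. Put $L_k=\sum_{i<k}\|h^i\|$. Then one of the following holds:*

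(i) *$\{L_k\}$ is bounded and $\{x^i\}$ converges to a minimizer of $f$;*

(ii) *$L_k\to\infty$, $D\ne\emptyset$ and $\operatorname{dist}(x^k/L_k,\operatorname{conv}D)\to0$.*

*Proof:* If $\{L_k\}$ is bounded, the sequence converges and $h^i\to0$. Then $\gamma_\phi^i\to0$, and $\gamma_f^i\to0$ by (3). The limit is a minimizer because $\partial f$ has a closed graph.

Suppose that $L_k\to\infty$. Let $z$ be a minimizer or an accumulation point. In both cases $f(z)\le f(x^i)$ for all $i$. Let $x(\cdot)$ be the polygon through the iterates, parametrized by arc length, and put $\nu=-\gamma_f^i/\|\gamma_f^i\|$ on $[L_i,L_{i+1})$.

On this interval $\langle\nu,h^i\rangle>0$. Moreover, $\langle\nu,y-x^{i+1}\rangle\ge0$ whenever $f(y)\le f(x^{i+1})$, which applies to $z$ and to all later edges. Hence Lemma 2 gives $\int_0^TV=o(T)$. By (2) and (3), on the $i$-th edge
$$V\ge\frac{1-\sigma}{1+\sigma}\,\frac{\langle\gamma_\phi^i,h^i\rangle}{\|\gamma_\phi^i\|\|h^i\|}.$$
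Lemma 1 now shows that, for each $\epsilon>0$, the set of $t\le T$ with $\operatorname{dist}(\dot x(t),D)\ge\epsilon$ has measure $o(T)$. In particular $D\ne\emptyset$. By Jensen's inequality,
$$\operatorname{dist}\Big(\frac{x(T)-x(0)}T,\operatorname{conv}D\Big)\le\frac1T\int_0^T\operatorname{dist}(\dot x,D)\longrightarrow0.$$
Taking $T=L_k$ gives (ii). □

COROLLARY 1: *A sequence with bounded steps generated by the φ-PPM has finite length and converges to a minimizer in each of the following cases:*

(a) *the solution set is non-empty and its recession cone misses $\operatorname{conv}D$;*

(b) *the sequence has an accumulation point and $0\notin\operatorname{conv}D$.*

*Proof:* Suppose that (ii) holds. Any accumulation point of $x^k/L_k$ belongs to the compact set $\operatorname{conv}D$. It also belongs to the recession cone of $\{x\mid f(x)\le f(x^1)\}$, which in case (a) is that of the solution set (Ths. 8.2 and 8.7 in [13]). In case (b), the origin is such an accumulation point. Both cases give a contradiction. □

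## 3. DIVERGENT SEQUENCES AND EXACT CRITERIA

Bolte and Pauwels [3] obtained counterexamples to several methods by prescribing nested level sets and choosing the function values afterwards. We borrow this idea. The additional difficulty is that φ is given and arbitrary, and that the parameter $\alpha_i$ is to remain constant.

### 3.1. Preliminary results

Sets converge in the sense of Painlevé–Kuratowski. On the closed convex sets containing the origin this convergence is metrizable and sequentially compact. It is equivalent to pointwise convergence of the distance functions and implies that of the projections (Chap. 4 in [15]). We write $C^\circ$ for the polar of a cone $C$.

DEFINITION 3: A *limit body* is a limit of sets $B_{r_j}/\rho(r_j)$ with $r_j\to0$. Its recession cone is a *soft cone*.

We denote by Γ the set of pairs $(u,\nu)$ of non-zero vectors for which there are non-zero $h_j\to0$ and $v_j\in\partial\phi(h_j)$ with
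$$h_j/\|h_j\|\to u/\|u\|,\qquad v_j/\|v_j\|\to\nu/\|\nu\|.$$

For small $r$, the outer normals to $B_r$ at a boundary point $h$ are the non-negative multiples of the elements of $\partial\phi(h)$ (Cor. 23.7.1 in [13]). Thus non-zero normals to level sets may replace subgradients in the definition of Γ.

LEMMA 3: *Let $B=\lim B_{r_j}/\rho(r_j)$ be a limit body with soft cone $C$.*

(i) *$B$ contains the unit ball and lies in $\{h\mid\langle\mu,h\rangle\le1\}$ for some unit vector μ. In particular $C\ne\mathbb R^n$.*

(ii) *If $h_j\in B_{r_j}$, $\|h_j\|/\rho(r_j)\to\infty$ and $h_j/\|h_j\|\to d$, then $d\in C$. The set $D$ consists exactly of the unit vectors of all soft cones.*

(iii) *If $\nu\ne0$ is an outer normal to $B$, or to $C$, at a point $u\ne0$, then $(u,\nu)\in\Gamma$.*

*Proof:* Each set $B_{r_j}/\rho(r_j)$ has the two properties in (i), and they pass to the limit.

In (ii), for each $t>0$ the point $th_j/\|h_j\|$ lies in $B_{r_j}/\rho(r_j)$ for large $j$. Hence $td\in B$ and $d\in C$. By compactness, every soft direction therefore lies in some soft cone. Conversely, if $d\in C$ is a unit vector, approximating the points $td$ and letting $t\to\infty$ shows that $d$ is soft.

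For (iii), note that $C=\lim_{s\downarrow0}sB$. So each of $B$ and $C$ is a limit of dilates of level sets whose levels tend to zero. The projections $u_j$ of $u+\nu$ onto these dilates converge to $u$. The vectors $u+\nu-u_j$ are outer normals at $u_j$ and converge to ν. □

DEFINITION 4: A sequence $\{y^k\}_{k\ge1}$ is a *chain* if there are a point $z$ and vectors $\nu^k$ such that, for every $k$, $(y^{k+1}-y^k,\nu^k)\in\Gamma$ and
$$\inf\Big\{\frac{\langle\nu^k,y-y^{k+1}\rangle}{1+\|y-y^{k+1}\|}\ \Big|\ y\in\{z,y^{k+2},y^{k+3},\dots\}\Big\}>0.\tag{5}$$

PROPOSITION 2: *For every chain there is a Lipschitz convex function $f$ with $\min f=f(z)=0$ and with the following property. Some sequence of the exact φ-PPM with $\alpha_i\equiv1$ runs along a polygon and visits all its vertices $p^k$, and $p^k-y^k\to0$. If the chain is bounded, $f$ can be chosen with a bounded solution set.*

*Proof:* Normalize $\|\nu^k\|=1$. Let $m_k\in(0,1]$ be non-increasing lower bounds for the infima in (5), and let $\Delta_k=1+\operatorname{diam}\{y^1,\dots,y^{k+1}\}$.

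We choose recursively $h_k\ne0$, $v_k\in\partial\phi(h_k)$ and a positive integer $N_k$. Writing $e_k=N_kh_k-(y^{k+1}-y^k)$ and $\omega_k=N_k\langle v_k,h_k\rangle>0$, we require
$$\|e_k\|\le2^{-k}m_k/8,\qquad\big\|v_k/\|v_k\|-\nu^k\big\|\le m_k/4,\tag{6}$$
$$\Delta_k\|v_k\|\le\tfrac14\min\{\omega_{k-1},\,m_{k-1}\|v_{k-1}\|\}\qquad(k\ge2).\tag{7}$$
The definition of Γ makes this possible, because $h_k$, and with it $v_k$, can be taken arbitrarily small.

Put $p^k=y^k-\sum_{j\ge k}e_j$. Then $p^{k+1}-p^k=N_kh_k$, $\|p^k-y^k\|\le m_k/8$ and $p^k-y^k\to0$. In particular, $\Delta_k$ bounds the diameter of $\{p^1,\dots,p^{k+1}\}$. From (5) and (6),
$$\langle v_k,p-p^{k+1}\rangle\ge m_k\|v_k\|/2\qquad\text{for }p\in\{z,p^{k+2},p^{k+3},\dots\}.\tag{8}$$
By (7), $\omega_{k+1}\le\Delta_{k+1}\|v_{k+1}\|\le\omega_k/4$. So $c_k=\sum_{j\ge k}\omega_j$ is finite, and
$$c_{k+1}\le2\omega_{k+1}\le m_k\|v_k\|/2.\tag{9}$$

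Define the affine functions
$$A_k(x)=c_k-\langle v_k,x-p^k\rangle=c_{k+1}-\langle v_k,x-p^{k+1}\rangle.$$
We claim that $A_k(z)\le0$ and that $A_k(p^j)\le c_j$ for all $j$. Equality holds for $j=k$ and $j=k+1$. At $z$, and at $p^j$ with $j\ge k+2$, relations (8) and (9) give $A_k\le0$. For $j<k$, relation (7) gives
$$A_k(p^j)\le c_k+\Delta_k\|v_k\|\le c_k+\omega_{k-1}\le c_j.$$

Let $f=\max\{0,\sup_kA_k\}$. By (7), the coefficients of the $A_k$ are bounded, so $f$ is finite and Lipschitz. The claim shows that $f(z)=0$ and that $f=A_k>0$ on $[p^k,p^{k+1}]$. Hence $-v_k$ is a subgradient of $f$ along this segment. For $0\le l<N_k$, the exact step from $p^k+lh_k$ is therefore $h_k$, and the method started at $p^1$ follows the polygon.

If the chain is bounded, replace $f$ by $\max\{f,\|\cdot\|-R\}$, where $R$ bounds the norms of $z$ and of all the $p^k$. □

### 3.2. Arbitrary solution sets

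PROPOSITION 3: *Let $C$ be a soft cone and let $\nu\in C^\circ$ be a unit vector with $C\cap\nu^\perp\ne\{0\}$. Then there are a unit vector $d\in C\cap\nu^\perp$ and a chain such that $\{y^k-kd\}$ is bounded.*

*Proof:* Let $C$ come from the levels $r_j$, and fix $\delta\in(0,1)$. Let $u_j$ maximize $\langle\nu,u\rangle+\delta\|u\|$ over $B_{r_j}/\rho(r_j)$. The limit body contains a ray orthogonal to ν, so the maxima tend to infinity, and so does $\|u_j\|$. Along a subsequence, $u_j/\|u_j\|\to d_\delta\in C$, and
$$-\delta\le\langle\nu,d_\delta\rangle\le0.$$
The point $u_j$ also maximizes the linear function $\langle\nu+\delta u_j/\|u_j\|,\cdot\rangle$ over the same set. Thus $(d_\delta,\nu+\delta d_\delta)\in\Gamma$.

Choose $\delta_k\le4^{-k}$ with $\delta_{k+1}\le\delta_k/4$, in such a way that $d^k=d_{\delta_k}$ satisfies $\|d^k-d\|\le4^{-k}$ for some $d$. Then $d\in C\cap\nu^\perp$ and $\langle d^j,d^k\rangle\ge1/2$. Put
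$$y^1=0,\qquad y^{k+1}=y^k+d^k,\qquad\nu^k=\nu+\delta_kd^k,\qquad z=\nu.$$
For $j>k$ we have $\langle\nu^k,d^j\rangle\ge\delta_k/2-\delta_j\ge\delta_k/4$. So the quotient in (5) is at least $\delta_k/8$ at all later vertices. Since $\langle\nu,y^{k+1}\rangle\le0$ and $\|y^{k+1}\|\le k$, we also have
$$\langle\nu^k,z-y^{k+1}\rangle\ge1-(k+1)\delta_k>0.$$
Hence $\{y^k\}$ is a chain, and $\|y^{k+1}-kd\|\le1/3$. □

THEOREM 2: *Let $n\ge2$. The following statements are equivalent:*

(i) *$D=\emptyset$.*

(ii) *There is $c>0$ such that $\langle\gamma,h\rangle\ge c\|\gamma\|\|h\|$ for all $h$ near the origin and all $\gamma\in\partial\phi(h)$.*

(iii) *For every $f$ with a minimizer, every sequence of the φ-PPM with $\inf\alpha_i>0$ has finite length and converges to a minimizer.*

(iv) *For every Lipschitz convex $f$ with a minimizer, every sequence of the exact φ-PPM with $\alpha_i\equiv1$ is bounded.*

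*Proof:* Lemma 1 gives (i) ⇒ (ii), Corollary 1 gives (i) ⇒ (iii), and (iii) ⇒ (iv) is clear.

If (i) fails, some soft cone $C$ differs from both $\{0\}$ and $\mathbb R^n$. Since $n\ge2$, it has a boundary point $u\ne0$. A unit outer normal ν at $u$ belongs to $C^\circ$ and is orthogonal to $u$. Lemma 3 gives $(u,\nu)\in\Gamma$, so (ii) fails. Propositions 2 and 3 show that (iv) fails. □

Statement (ii) is the local form of hypothesis (iii) of Theorem 2 in [7], where it served to handle vanishing parameters.

The escape to infinity can occur with simple data. Take $\phi(s,t)=s^2/2+t^4/4$, and $f(s,t)=s^4/t$ on $\{t\ge1\}$. Starting at $(1,1)$ with $\alpha_i\equiv1$, the exact method gives
$$s_i-s_{i+1}=4s_{i+1}^3/t_{i+1},\qquad(t_{i+1}-t_i)^3=s_{i+1}^4/t_{i+1}^2.$$
The first equation implies $s_{i+1}^{-2}-s_i^{-2}\le8$, so $s_i^2\ge1/(8i)$. If $\{t_i\}$ were bounded, its increments would be at least a positive multiple of $i^{-2/3}$, which is not summable. Hence $t_i\to\infty$, although $f$ has minimizers.

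### 3.3. Bounded solution sets

PROPOSITION 4: *A bounded non-convergent chain exists in each of the following cases:*

(a) *There are non-zero $u_1,\dots,u_p$ with sum zero, a vector $w$, and vectors $\mu_1,\dots,\mu_p$ orthogonal to all of $u_1,\dots,u_p$, such that $\langle\mu_a,w\rangle>0$ and $(u_a+\delta w,\mu_a)\in\Gamma$ for all $a$ and all $\delta>0$.*

(b) *Some soft cone contains a line.*

(c) *There are soft cones $C_+,C_-$ and a unit vector $d$ such that $\pm d$ lies on the boundary of $C_\pm$.*

*Proof:* (a) Put $y^1=0$ and $z=w$. With $a\equiv k\pmod p$, put
$$y^{k+1}=y^k+u_a+2^{-k}w,\qquad\nu^k=\mu_a.$$
This sequence is bounded and does not converge. The numerators in (5) are at least $2^{-k-1}\langle\mu_a,w\rangle$, so it is a chain.

(b) Suppose that the soft cone of $B$ contains $\pm d\ne0$, and take μ as in Lemma 3(i). Then $\mu\perp d$, and μ is an outer normal to $B$ at every point $\mu+sd$, $s\in\mathbb R$. By Lemma 3(iii), case (a) holds with $u_1=d$, $u_2=-d$ and $w=\mu_1=\mu_2=\mu$.

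(c) By (b), we may assume that neither cone contains a line. Let $\nu_\pm$ be a unit outer normal to $C_\pm$ at $\pm d$. Then $\nu_\pm\perp d$ and $(\pm d,\nu_\pm)\in\Gamma$.

We first find short moves that let the chain turn around. Let $B$ be a limit body with soft cone $C_+$, and take $\bar\mu\in\operatorname{int}C_+^\circ$. Every vector of $\operatorname{int}C_+^\circ$ has a negative product with each non-zero element of $C_+$, so the corresponding linear function attains its maximum on $B$. For $\delta>0$, let $w_+$ be a maximizer for $\mu_+=\nu_++\delta\bar\mu$. Since $B$ contains the unit ball,
$$\langle\nu_+,w_+\rangle\ge\|\mu_+\|-\delta\max_B\langle\bar\mu,\cdot\rangle,$$
which is positive for small δ. Do the same for $C_-$ and normalize. We obtain pairs of unit vectors $(w_\pm,\mu_\pm)\in\Gamma$ and a constant $c\in(0,1]$ with
$$\langle\nu_\pm,w_\pm\rangle\ge c,\qquad\langle\mu_\pm,\mp d\rangle\ge c.$$

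Let $q=c/16$. For $k=1,2,\dots$, with $s=(-1)^k$, make a long move $s(1+2^{-k})d$ with normal $\nu_s$, followed by a short move $q^kw_s$ with normal $\mu_s$. The vertices are bounded and do not converge. Let $z$ be one of their accumulation points.

The short moves after stage $k$ have total length at most $2q^{k+1}$. Every non-empty partial sum of the long moves after stage $k$ has the form $-std$ with $t\ge2^{-k-2}$. The numerators in (5) are thus at least $cq^k-2q^{k+1}>0$ for the $k$-th long move, and at least $c2^{-k-2}-2q^{k+1}>0$ for the $k$-th short move. □

We call φ *definable* if its restriction to a ball around the origin is definable in an o-minimal structure on the real field [6]. This includes semi-algebraic functions and functions analytic near $0$. We write $\psi\oplus\psi$ for the function $(h',h'')\mapsto\psi(h')+\psi(h'')$.

THEOREM 3: *Let $n\ge2$, and consider the statements:*

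(i) *$0\notin\operatorname{conv}D$.*

(ii) *For every $f$ with a non-empty bounded solution set, every sequence of the φ-PPM has finite length and converges to a minimizer.*

(iii) *For every Lipschitz convex $f$ with a non-empty bounded solution set, every sequence of the exact φ-PPM with $\alpha_i\equiv1$ converges.*

*Then* (i) ⇒ (ii) ⇒ (iii). *The three statements are equivalent if φ is even, definable, separable, or of the form $\psi\oplus\psi$.*

*Proof:* Corollary 1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Suppose that $0\in\operatorname{conv}D$. By Proposition 2, it suffices to verify one case of Proposition 4.

1\. *φ is even.* The soft cones are subspaces, and one of them is non-zero. So (b) holds.

2\. *φ is definable.* For each $u$, the bounded function $r\mapsto\operatorname{dist}(u,B_r/\rho(r))$ is definable for small $r$. By the monotonicity theorem [6], it has a limit as $r\downarrow0$. Hence there is only one limit body and one soft cone. Since $0\in\operatorname{conv}D$, this cone contains a line.

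3\. *φ is separable.* The level sets are stable under replacing coordinates by zero, and so are the soft cones. Writing $e^j$ for the coordinate vectors, every soft cone $C$ thus satisfies
$$u\in C,\ u_j\ne0\ \Longrightarrow\ \operatorname{sign}(u_j)\,e^j\in C.\tag{10}$$
Since $0\in\operatorname{conv}D$, there are an index $j$ and soft cones $C_\pm\ni\pm e^j$. If one of these two vectors is interior to its cone, (10) shows that this cone contains $e^l$ and $-e^l$ for $l\ne j$, so (b) holds. Otherwise (c) holds.

4\. *$\phi=\psi\oplus\psi$.* In this part $B_r$ and ρ refer to ψ. By convexity, $\{\phi\le r\}$ lies between $\frac12(B_r\times B_r)$ and $B_r\times B_r$. The soft cones of φ are therefore the products $C\times C$, where $C$ is a soft cone of ψ. It follows that there are non-zero $u_1,\dots,u_p$, each in a soft cone of ψ, with sum zero. Let $w=-u_1/\|u_1\|$.

If $w\in D(\psi)$, then (c) holds with $d=(w,0)$, because the origin is a boundary point of every soft cone.

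Suppose that $w\notin D(\psi)$, and fix $a$. Take $r_j$ and $h_j$ as in Definition 1 for the direction of $u_a$. Let $\tau_jw$, with $\tau_j>0$, be a boundary point of $B_{r_j}$. Since $w$ is not soft, $\tau_j\le M\rho(r_j)$ for some $M$. Put $\psi_j=\psi(\tau_j\,\cdot)/r_j$.

For large $j$ we have $\psi_j(w)=1$, and we choose $v_j\in\partial\psi_j(w)$. Then $\|v_j\|\ge1$, and $\langle v_j,w\rangle\ge\|v_j\|/M$ by (4). Along a subsequence, $v_j/\|v_j\|\to\mu_a$ with $\langle\mu_a,w\rangle>0$.

Given $\delta>0$, let $b_j=\delta^{-1}\|u_a\|h_j/\|h_j\|$, so that $b_j\to u_a/\delta$. By convexity, $\psi_j(b_j)\le\tau_j\|b_j\|/\|h_j\|\to0$. Let $b_j'$ minimize $\psi_j+\frac12\|\cdot-b_j\|^2$. Then $b_j-b_j'\in\partial\psi_j(b_j')$ and $\|b_j-b_j'\|^2\le2\psi_j(b_j)\to0$.

A positive multiple of $(b_j-b_j',v_j)$ is a subgradient of φ at $\tau_j(b_j',w)$. In the limit, $\big((u_a,\delta w),(0,\mu_a)\big)\in\Gamma$. So (a) holds for the vectors $(u_a,0)$, $(0,w)$ and $(0,\mu_a)$. □

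## 4. AUGMENTED LAGRANGIANS

Consider the convex program
$$\min f_0(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X^0,\tag{P}$$
where $f_0,g_1,\dots,g_m$ are finite convex functions, $X^0$ is convex, and the optimal value is finite. Its dual function is $F(\lambda)=\inf_{X^0}\{f_0+\langle\lambda,g\rangle\}$ on $\mathbb R^m_+$, and $F=-\infty$ elsewhere. For φ on $\mathbb R^m$, the method of [7] uses the penalty
$$P(y,\lambda,\alpha)=\sup_{\mu\ge0}\{\langle\mu,y\rangle-\alpha\phi(\mu-\lambda)\}.$$

**Generalized augmented Lagrangian.** *Choose $\lambda^1$ with $F(\lambda^1)>-\infty$, and parameters $0<\alpha_i\le\tilde\alpha$. Iterate*
$$x^i\in\operatorname*{argmin}_{x\in X^0}\{f_0(x)+P(g(x),\lambda^i,\alpha_i)\},\qquad\lambda^{i+1}=\nabla_yP(g(x^i),\lambda^i,\alpha_i).$$

We assume that the subproblems have solutions. Then $\{\lambda^i\}$ is a sequence of the exact φ-PPM applied to $-F$ (Th. 5 in [7]).

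THEOREM 4: *The multiplier sequence has finite length and converges to a dual solution in each of the following cases:*

(a) *Slater's condition holds and $0\notin\operatorname{conv}D$;*

(b) *a dual solution exists, $\inf\alpha_i>0$ and $\operatorname{conv}D\cap\mathbb R^m_+=\emptyset$.*

*Proof:* Under Slater's condition, the dual solution set is non-empty and compact. In case (b), its recession cone lies in $\mathbb R^m_+$. In both cases Corollary 1(a) applies. □

For separable regularizations, both conditions on $D$ are exact and can be read from the kernels. Let $\phi(h)=\sum_j\theta_j(h_j)$ with $\theta_j(0)=0$, and write
$$\{t\mid\theta_j(t)\le r\}=[-a_j^-(r),a_j^+(r)],\qquad a(r)=\min_{j,\pm}a_j^\pm(r).$$
We call the index $j$ *soft upward* if $\limsup_{r\downarrow0}a_j^+(r)/a(r)=\infty$, and *soft downward* if the same holds for $a_j^-$. Since $a(r)/\sqrt m\le\rho(r)\le a(r)$, these properties mean $e^j\in D$ and $-e^j\in D$, respectively.

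THEOREM 5: *Let φ be separable and $m\ge2$. Consider all runs of the method with solvable subproblems and $\inf\alpha_i>0$.*

(i) *The multipliers converge on every program satisfying Slater's condition if and only if no index is soft both upward and downward.*

(ii) *They converge on every program with a dual solution if and only if no index is soft upward.*

*When either criterion fails, there is a counterexample with $\alpha_i\equiv1$, linear $f_0$ and $g$, and compact $X^0$.*

*Proof:* If no index is soft in both senses, (10) shows that no coordinate takes both signs on $D$. Hence $0\notin\operatorname{conv}D$. If no index is soft upward, then in addition $D\subset-\mathbb R^m_+$. Theorem 4 gives sufficiency in both statements.

If some index is soft in both senses, the proof of Theorem 3 provides a bounded non-convergent chain.

Suppose instead that $j$ is soft upward and that no index is soft in both senses. Take a soft cone $C\ni e^j$. For $l\ne j$, choose a sign $s_l$ with $s_le^l\notin D$, and let ν be the unit vector along $\sum_{l\ne j}s_le^l$. By (10), $\nu\in C^\circ$ and $C\cap\nu^\perp=\mathbb R_+e^j$. Proposition 3 gives an unbounded chain at bounded distance from this ray.

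In either case, apply Proposition 2 and translate so that the polygon and $z$ lie in $\mathbb R^m_+$. The function built there has the form
$$f(\lambda)=\sup_{(t,u)\in Y}\{-t-\langle u,\lambda\rangle\},$$
where $Y\subset\mathbb R\times\mathbb R^m$ is bounded and contains $(0,0)$. Let $X^0$ be the closed convex hull of $Y$, and consider
$$\min t\quad\text{s.t.}\quad u\le0,\ (t,u)\in X^0.$$
This program is feasible, and its subproblems are solvable by compactness. Its dual function is $-f$ on $\mathbb R^m_+$, so $z$ is a dual solution. The multipliers started at $p^1$ follow the polygon and do not converge.

When the chain is bounded, the term $\|\cdot\|-R$ in $f$ makes every unit vector occur as the second component of a point of $Y$. Slater's condition then holds. □

## 5. FINAL REMARKS

### 5.1. The φ-PPM

Theorem 2 covers every regularization allowed in [7]. For bounded solution sets our answer is less complete. The condition $0\notin\operatorname{conv}D$ is always sufficient, but we have proved its necessity only for the four classes of Theorem 3.

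The last of these classes does give an exact statement about an arbitrary ψ satisfying Assumption 2. As in the proof of Theorem 3, the soft cones of the $k$-fold sum $\psi\oplus\dots\oplus\psi$ are the powers $C^k$. Hence the method converges on all problems with a non-empty bounded solution set, for every number of blocks $k$, if and only if $0\notin\operatorname{conv}D(\psi)$.

The constant in Proposition 1 grows very quickly with the dimension. The argument gives no useful rate and does not extend to Hilbert spaces. It also uses bounded steps, which are not guaranteed when both $\inf\alpha_i=0$ and the solution set is unbounded. The functions built in Proposition 2 are not smooth.

### 5.2. Augmented Lagrangians

Suppose that $m\ge2$ constraints share one kernel θ. By Theorem 5, the multipliers converge on all programs with a dual solution exactly when, for some $\Lambda>0$,
$$\theta(-t)\le\theta(\Lambda t)\qquad\text{for all small }t>0.$$
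They converge on all programs satisfying Slater's condition exactly when this inequality or its mirror image holds. For $\theta(t)=t_+^p+t_-^q$ with $p,q>1$, convergence under Slater's condition always holds, and convergence without it is guaranteed if and only if $p\le q$. The angle condition holds only for $p=q$.

The examples of [7] use the kernels $t^2/2$ (possibly restricted to an interval), $-\ln\cos t$ and $t^4/4$. Each of them alone gives $D=\emptyset$, and so does any mixture of the first two. Using the quartic kernel on one constraint and either of the others on a second one can destroy convergence of the multipliers, even under Slater's condition.

These results concern the multipliers. We make no claim about convergence of the whole primal sequence.

## APPENDIX A. THE NORMAL SPEED OF A SUPPORTED CURVE

We prove Proposition 1. The use of a finite net of directions, at times when the future of the curve lies in a pointed cone, comes from the theory of self-contracted curves [4, 5, 10]. The running minimum is the device of F. Riesz's rising sun lemma. At the remaining times, we lower the dimension by a projection and a logarithmic change of time.

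*Proof of Proposition 1:* We use induction on $n$, the case $n=0$ being trivial. Let $n\ge1$ and $\epsilon\in(0,1)$. Let $\eta',K'$ be the constants for dimension $n-1$ and tolerance $\epsilon/16$. Put
$$\zeta=\min\Big\{\frac{\eta'}2,\frac\epsilon{24}\Big\},\quad S=\frac{8(2K'+1)}\epsilon,\quad\kappa=\frac\zeta{3(n+1)},\quad\beta=\frac{\kappa\zeta e^{-S}}8,\quad\delta=\beta^{n+1}.$$
Let $U$ be a finite $\delta/2$-net of the unit sphere, and put
$$\xi=\frac{\epsilon\delta}{8|U|},\qquad\eta=\xi\delta,\qquad K=\frac{2|U|}\delta.$$

Given an η-supported curve and $t<b$, define
$$W(t)=\Big\{\frac{x(s)-x(t)}{\|x(s)-x(t)\|}\ \Big|\ t<s\le b,\ \|x(s)-x(t)\|\ge\xi(s-t)\Big\}.$$

**Claim.** *If $\operatorname{conv}W(t_0)$ contains a point of norm less than δ, then $\int_{t_0}^{t_0+\tau}V<\epsilon\tau/2$ for some $\tau\in(0,b-t_0]$.*

We prove the claim in steps 1 and 2, assuming that $t_0=0$ and $x(0)=0$.

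1\. *The vectors $\nu(t)$ are nearly orthogonal to a fixed direction.* By Carathéodory's theorem, there is a least $p\le n+1$ such that some convex combination $w=\sum_{i=1}^p\lambda_iw_i$ of elements of $W(0)$ has norm less than $\beta^p$. Clearly $p\ge2$. Minimality gives
$$\beta^p>\|w\|\ge(1-\lambda_i)\beta^{p-1}-\lambda_i,$$
so $\lambda_i\ge\beta^{p-1}/4$ for all $i$.

Write $w_i=x(s_i)/r_i$, where $\xi s_i\le r_i\le s_i$, and let $r=\min r_i$. Put
$$J=[\kappa re^{-S},\kappa r],\qquad q(t)=\langle\nu(t),x(t)\rangle.$$
Each $t\in J$ precedes all the $s_i$. Hence
$$\langle\nu(t),w_i\rangle\ge\frac{q(t)-\eta s_i}{r_i}\ge\frac{q(t)}{r_i}-\delta.\tag{11}$$
Averaging with the weights $\lambda_i$ gives $q(t)\sum_i\lambda_i/r_i\le2\beta^p$. Thus $q(t)\le8\beta r$, and by the choice of β,
$$q(t)\le\zeta t\qquad(t\in J).\tag{12}$$

Since $|q(t)|\le\kappa r$, relation (11) also gives $\langle\nu(t),w_i\rangle\ge-2\kappa$ for all $i$. Let $\bar w$ be the vector $w_i$ of largest weight $\bar\lambda\ge1/(n+1)$. Then $\bar\lambda\langle\nu(t),\bar w\rangle\le\|w\|+2\kappa\le3\kappa$. Therefore
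$$|\langle\nu(t),\bar w\rangle|\le\zeta\qquad(t\in J).\tag{13}$$

2\. *Reduction of the dimension.* On the interval $\ln J$, of length $S$, define $y(u)=x(e^u)/(2e^u)$. With $t=e^u$, we have $\|y\|\le1/2$ and $2\dot y(u)=\dot x(t)-x(t)/t$. So $y$ is 1-Lipschitz. For $t=e^u\le s=e^{u'}$ in $J$, relation (12) and $\eta\le\zeta$ give
$$\begin{aligned}2\langle\nu(t),y(u')-y(u)\rangle&=\frac{\langle\nu(t),x(s)-x(t)\rangle}s-\Big(\frac1t-\frac1s\Big)q(t)\\&\ge-(\eta+\zeta)\Big(1-\frac ts\Big)\ge-2\zeta(u'-u).\end{aligned}$$
Likewise, $2\langle\nu(t),\dot y(u)\rangle\ge\langle\nu(t),\dot x(t)\rangle-\zeta$ almost everywhere.

Let Π be the orthogonal projection onto $\bar w^\perp$. By (13), $|\langle\Pi\nu,\Pi v\rangle-\langle\nu,v\rangle|\le\zeta\|v\|$ for all $v$. Hence $u\mapsto(\Pi y(u),\Pi\nu(e^u))$ is a $2\zeta$-supported curve in dimension $n-1$, of diameter at most 1. Its normal speed $\tilde V$ satisfies $V(e^u)\le2\tilde V(u)+3\zeta$. Since $2\zeta\le\eta'$, the induction hypothesis gives
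$$\int_J\frac{V(t)}t\,dt\le2\Big(\frac{\epsilon S}{16}+K'\Big)+3\zeta S\le\frac{\epsilon S}4+2K'.$$
Let $G(\tau)=\int_0^\tau V$, so that $0\le G(\tau)\le\tau$. Integration by parts yields
$$\int_J\frac{G(\tau)}\tau\,\frac{d\tau}\tau\le1+\frac{\epsilon S}4+2K'=\frac{3\epsilon S}8.$$
As $\int_Jd\tau/\tau=S$, some $\tau\in J$ satisfies $G(\tau)\le3\epsilon\tau/8$. This proves the claim.

3\. *The remaining times.* For a Lipschitz function $H$ on $[a,b]$, let $\underline H(t)=\min_{[t,b]}H$. This function is Lipschitz and non-decreasing. Its derivative equals $H'$ almost everywhere on the contact set $\{H=\underline H\}$, and vanishes outside it. Define
$$H_0(t)=\int_a^tV-\frac\epsilon2(t-a),\qquad H_u(t)=\langle u,x(t)\rangle+\xi t\quad(u\in U).$$
We show that, almost everywhere,
$$\underline H_0'\le\xi+\frac2\delta\sum_{u\in U}\underline H_u'.\tag{14}$$

Since $H_0'\le\|\dot x\|$, it suffices to consider contact points $t<b$ of $H_0$ with $\|\dot x(t)\|>\xi$. At such a point, $\dot x(t)/\|\dot x(t)\|$ lies in the closure of $W(t)$. By the claim, $\operatorname{conv}W(t)$ is at distance at least δ from the origin. Separation then gives $u\in U$ with $\langle u,w\rangle\ge\delta/2$ for all $w\in W(t)$.

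For $s>t$, either $x(s)-x(t)$ is a positive multiple of an element of $W(t)$, or its norm is less than $\xi(s-t)$. In both cases $H_u(s)\ge H_u(t)$. So $t$ is a contact point of $H_u$, and $H_u'(t)\ge\frac\delta2\|\dot x(t)\|$. This proves (14).

Let $\Delta=\operatorname{diam}x([a,b])$. Each $\underline H_u$ increases by at most $\Delta+\xi(b-a)$. Integrating (14), we obtain
$$\begin{aligned}\int_a^bV-\frac\epsilon2(b-a)&\le\underline H_0(b)-\underline H_0(a)\\&\le\xi(b-a)+K\big(\Delta+\xi(b-a)\big)\le\frac\epsilon2(b-a)+K\Delta.\end{aligned}$$
This completes the induction. □
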